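# 1 A Short Convergence Proof for Regression with Constraints

Claude

*Autonomous unpublished manuscript*

## 1.1 Introduction

A mapping from strings to strings can be learned by regressing the features of the output on those of the input. Cortes et al. (2007) incorporate prior knowledge into this regression through quadratic penalties on its coefficients. Since a direct solution is expensive when the penalties are numerous, they propose an iterative algorithm. Their main theorem (Theorem 3) guarantees its convergence when the step size is below a threshold determined by the largest eigenvalue of an operator $\mathbf P$.

Their algorithm is a preconditioned form of the iteration of Richardson (1911), so several classical proofs apply to it besides their own. The difficulty in each is to pass from a hypothesis on eigenvalues to a bound on an arbitrary error. This is usually done in two stages. One first shows that an eigenvector exists. One then continues by induction to a diagonal or triangular form, or derives a separate energy estimate.

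The proof given here needs only the first stage. We choose the error that one step of the algorithm shrinks the least. After normalization, the step exchanges this error with its image, so their sum or their difference is an eigenvector. The hypothesis thus applies directly to the worst case. Beyond elementary linear algebra, we use only that a continuous function attains its maximum on a sphere. The exchange relations are not new: they go back to Jordan's (1874) work on bilinear forms (see Stewart, 1993).

Section 1.2 recalls the problem and the algorithm. Section 1.3 proves the theorem, for a range of step sizes that contains the original one and with an explicit rate. Section 1.4 compares the argument with the known proofs.

## 1.2 General Formulation

Let $\mathbf M_X\in\mathbb R^{N_1\times m}$ and $\mathbf M_Y\in\mathbb R^{N_2\times m}$ hold the input and output features of the sample. Let $\mathbf A_1,\ldots,\mathbf A_C\in\mathbb R^{N_2\times N_1}$ be the constraint matrices, with their weights absorbed, and let $\gamma\ge0$. The task is to minimize

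$$F(\mathbf W)=\|\mathbf W\mathbf M_X-\mathbf M_Y\|_F^2+\gamma\|\mathbf W\|_F^2+\sum_{i=1}^C\langle\mathbf A_i,\mathbf W\rangle_F^2 \tag{1.1}$$

over $\mathbf W\in\mathbb R^{N_2\times N_1}$, where the subscript $F$ marks the Frobenius product and norm. Define

$$\mathbf U=\mathbf M_X\mathbf M_X^\top+\gamma\mathbf I,\qquad \mathbf W_0=\mathbf M_Y\mathbf M_X^\top\mathbf U^{-1},\qquad \mathbf P\mathbf W=\sum_{i=1}^C\langle\mathbf A_i,\mathbf W\rangle_F\,\mathbf A_i\mathbf U^{-1}. \tag{1.2}$$

As in Cortes et al. (2007), these definitions presuppose that $\mathbf U$ is invertible, which is automatic for $\gamma>0$. The algorithm starts at $\mathbf W_0$ and computes

$$\mathbf W_{k+1}=(1-\alpha)\mathbf W_k+\alpha(\mathbf W_0-\mathbf P\mathbf W_k). \tag{1.3}$$

We measure errors with the inner product

$$\langle\mathbf V,\mathbf Z\rangle=\langle\mathbf V\mathbf U,\mathbf Z\rangle_F=\langle\mathbf V\mathbf M_X,\mathbf Z\mathbf M_X\rangle_F+\gamma\langle\mathbf V,\mathbf Z\rangle_F \tag{1.4}$$

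and its norm $\|\cdot\|$. The last expression shows that this form is symmetric and non-negative. It is also definite: $\langle\mathbf V,\mathbf V\rangle=0$ forces $\mathbf V\mathbf M_X=0$ and $\gamma\mathbf V=0$, hence $\mathbf V\mathbf U=0$ and $\mathbf V=0$.

## 1.3 Convergence of the Iterative Algorithm

### 1.3.1 Main Result

The following statement contains Theorem 3 of Cortes et al. (2007), which assumes in addition that $\alpha<1$.

**Theorem 1** *The operator $\mathbf P$ has a largest real eigenvalue $\lambda_{\max}$, and $\lambda_{\max}\ge0$. The function $F$ has a unique minimizer $\mathbf W^*$. If $0<\alpha<2/(\lambda_{\max}+1)$, then $\mathbf W_k\to\mathbf W^*$. More precisely,*

$$\|\mathbf W_k-\mathbf W^*\|\le r^k\,\|\mathbf W_0-\mathbf W^*\|,\qquad r=\max\{|1-\alpha|,\ |1-\alpha(1+\lambda_{\max})|\}<1. \tag{1.5}$$

**Proof** The factor $\mathbf U$ in Equation 1.4 cancels the factors $\mathbf U^{-1}$ in Equation 1.2, which gives

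$$\langle\mathbf P\mathbf V,\mathbf Z\rangle=\sum_{i=1}^C\langle\mathbf A_i,\mathbf V\rangle_F\langle\mathbf A_i,\mathbf Z\rangle_F,\qquad F(\mathbf W)=\langle(\mathbf I+\mathbf P)\mathbf W,\mathbf W\rangle-2\langle\mathbf W_0,\mathbf W\rangle+\|\mathbf M_Y\|_F^2. \tag{1.6}$$

By the first identity, $\mathbf P$ is self-adjoint and $\langle\mathbf P\mathbf V,\mathbf V\rangle\ge0$. Thus $\mathbf P$ has no negative eigenvalue, and we may set $\mathbf W^*=(\mathbf I+\mathbf P)^{-1}\mathbf W_0$. By the second, $F(\mathbf W^*+\mathbf V)-F(\mathbf W^*)=\langle(\mathbf I+\mathbf P)\mathbf V,\mathbf V\rangle\ge\|\mathbf V\|^2$, so $\mathbf W^*$ is the unique minimizer.

Fix any $\alpha>0$. In terms of the self-adjoint operator $\mathbf T=\mathbf I-\alpha(\mathbf I+\mathbf P)$, Equation 1.3 reads

$$\mathbf W_{k+1}-\mathbf W^*=\mathbf T(\mathbf W_k-\mathbf W^*). \tag{1.7}$$

Let $\rho$ be the maximum of $\|\mathbf T\mathbf V\|$ over $\|\mathbf V\|=1$. Each step then multiplies the norm of the error by at most $\rho$. Take a maximizer $\mathbf V$ and write $\mathbf T\mathbf V=\rho\mathbf Z$ with $\|\mathbf Z\|=1$, choosing $\mathbf Z=\mathbf V$ if $\rho=0$. Since $\langle\mathbf T\mathbf Z,\mathbf V\rangle=\langle\mathbf Z,\mathbf T\mathbf V\rangle=\rho$,

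$$\|\mathbf T\mathbf Z-\rho\mathbf V\|^2=\|\mathbf T\mathbf Z\|^2-\rho^2\le0. \tag{1.8}$$

Hence $\mathbf T\mathbf Z=\rho\mathbf V$, and so $\mathbf T(\mathbf V\pm\mathbf Z)=\pm\rho(\mathbf V\pm\mathbf Z)$. At least one of $\mathbf V\pm\mathbf Z$ is non-zero. It is an eigenvector of $\mathbf T$, and therefore of $\mathbf P$. Its eigenvalue $\lambda$ for $\mathbf P$ is real and satisfies $\rho=|1-\alpha(1+\lambda)|$.

In particular, $\lambda_{\max}$ exists and $0\le\lambda\le\lambda_{\max}$. If $\alpha<2/(\lambda_{\max}+1)$, then $0<\alpha\le\alpha(1+\lambda)\le\alpha(1+\lambda_{\max})<2$, which gives $\rho\le r<1$. ■

The proof never needs complex eigenvalues, and $\mathbf P$ has no non-real ones, so our $\lambda_{\max}$ is that of the original statement. Indeed, suppose $\mathbf P(\mathbf V+\mathrm i\mathbf Z)=(a+\mathrm ib)(\mathbf V+\mathrm i\mathbf Z)$ with $\mathbf V,\mathbf Z$ real and not both zero. Then $0=\langle\mathbf V,\mathbf P\mathbf Z\rangle-\langle\mathbf P\mathbf V,\mathbf Z\rangle=b(\|\mathbf V\|^2+\|\mathbf Z\|^2)$, so $b=0$.

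We also recover Corollary 4 of Cortes et al. (2007).

**Corollary 2** *For any operator norm $\|\mathbf P\|$, the iterates converge to $\mathbf W^*$ whenever $0<\alpha<2/(\|\mathbf P\|+1)$.*

**Proof** Applying $\mathbf P$ to an eigenvector for $\lambda_{\max}$ gives $\|\mathbf P\|\ge\lambda_{\max}$, so $\alpha$ lies in the range of Theorem 1. ■

### 1.3.2 Step Size and Rate

The threshold in Theorem 1 cannot be raised. Given $\lambda>0$, take $N_1=N_2=m=C=1$, $\mathbf M_X=\gamma=1$, $\mathbf M_Y=2(1+\lambda)$ and $\mathbf A_1=\sqrt{2\lambda}$. Then $\mathbf U=2$, $\mathbf P=\lambda$, $\mathbf W_0=1+\lambda$ and $\mathbf W^*=1$, so

$$\mathbf W_k-\mathbf W^*=\lambda\,\big(1-\alpha(1+\lambda)\big)^k. \tag{1.9}$$

This does not tend to zero when $\alpha\ge2/(\lambda+1)$.

The same example shows that the rate $O(|1-\alpha|^k)$, stated in Equation 1.51 of Cortes et al. (2007), needs a further hypothesis. For $\lambda=2$ and the admissible step $\alpha=3/5$, the error is $2(-4/5)^k$, whereas $|1-\alpha|=2/5$. That rate does hold for $0<\alpha\le2/(\lambda_{\max}+2)$, where $r=1-\alpha$. Their theorem itself is unaffected.

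## 1.4 Comparison with Other Proofs

### 1.4.1 The Original Proof

Cortes et al. (2007) characterize the minimizer by computing the gradient of $F$. They determine the sign of the eigenvalues using a Cholesky factorization and trace identities, show that the differences $\mathbf W_{k+1}-\mathbf W_k$ tend to zero, and then recover the limit of $\mathbf W_k$. Equations 1.6 and 1.7 replace these computations.

Their argument also invokes, without proof, the fact that the powers of a matrix tend to zero when all its complex eigenvalues have modulus below one. That fact is usually derived from the Jordan or Schur form. Here, Equation 1.8 takes its place.

### 1.4.2 Classical Proofs

The step-size condition for Richardson's iteration is standard (see Dolean and Tabeart, 2026, Theorem 1.3.11), as is the use of the inner product defined by the preconditioner. The shortest known proofs can therefore share our reduction to Equation 1.7. They differ in the work that remains.

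| Proof | How the eigenvalues enter | What must still be done |
|---|---|---|
| Spectral radius (Dolean and Tabeart, 2026, Theorem 1.3.2) | Existence of a complex eigenvector | Triangularize by induction, then build an adapted norm |
| Diagonalization | Existence of a real eigenvector | Build an orthonormal eigenbasis by induction, then expand the error |
| Energy or descent (Samarskii, 1969; Chewi, 2026, Section 3) | A maximizer of the Rayleigh quotient is an eigenvector | Derive an inequality for one step, then deduce convergence of the iterates |
| Norm formula (Miller, 2019, Sections 11.15–11.16) | An extremizer of the Rayleigh quotient is an eigenvector | Prove that the norm equals the largest absolute Rayleigh quotient |
| Theorem 1 | A maximizer of the one-step error yields an eigenvector | Only the scalar inequality common to all the proofs |

The closest earlier result is the classical fact that a self-adjoint operator in finite dimension has its norm, or the negative of its norm, as an eigenvalue. Equation 1.8 proves this fact directly through Jordan's relations. It is a variant of the familiar argument that shows $\mathbf T^2\mathbf V=\rho^2\mathbf V$ and then factors $\mathbf T^2-\rho^2\mathbf I$.

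We claim no novelty for these ingredients. The simplification lies in applying the extremal argument to the error of one step, which removes the second stage of the other proofs. A proof that quotes the spectral theorem can be written as briefly as ours, but it leaves both stages to the quoted theorem.

## 1.5 Conclusion

The convergence theorem for regression with constraints follows from one change of inner product and one maximization on a sphere. The argument needs no gradient, matrix factorization, normal form or energy estimate. It also removes the restriction $\alpha<1$ and gives a geometric rate for every step size below the threshold.
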